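# A Short Proof of Strong Convergence of the Subgradient Extragradient-Halpern Method for Bilevel Pseudomonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of T. V. Anh's strong convergence theorem for the subgradient extragradient-Halpern method in Hilbert space. As in that theorem, the upper mapping is strongly monotone and Lipschitz continuous, the lower problem is solvable, and the lower mapping is pseudomonotone, Lipschitz continuous and subject to a weak upper semicontinuity condition. One inequality shows that every sufficiently late step either ends near the solution or reduces the squared distance to it by a fixed multiple of the stepsize. The argument needs no preliminary bound on the iterates, no lemma on real sequences and no division into cases.

**Keywords** Bilevel pseudomonotone variational inequalities · Subgradient extragradient-Halpern method · Strong convergence

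**Mathematics Subject Classification (2020)** 47J20 · 47J25 · 65K15

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $F,G:H\to H$ are two mappings. The solutions of the variational inequality for $G$ on $C$ form the set

$$\mathrm{Sol}(C,G)=\{u\in C:\ \langle G(u),v-u\rangle\ge 0\ \ \forall v\in C\}.$$

The bilevel problem uses $F$ to select one of them:

$$\text{Find } x^*\in \mathrm{Sol}(C,G)\ \text{ with }\ \langle F(x^*),v-x^*\rangle\ge 0\quad\forall v\in \mathrm{Sol}(C,G). \tag{1}$$

For the lower problem, Censor, Gibali and Reich [4] showed that the second projection in Korpelevich's extragradient method [9] can be taken onto a half-space. Kraikaew and Saejung [10] obtained strong convergence for monotone Lipschitz $G$ by adding a Halpern step [7]. Anh [1, Theorem 1] treated (1) with strongly monotone $F$ and pseudomonotone $G$, under assumptions (A₁)–(A₃) of Section 3.

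The proof in [1] begins with the extragradient estimate of [4]. It then uses a contraction lemma to bound the iterates and to derive a recursion for $\|x^k-x^*\|^2$. If this sequence is eventually decreasing, Xu's lemma [16] gives convergence. Otherwise Maingé's lemma [12] supplies special indices, along which the asymptotic analysis is repeated.

The shortest alternatives known to us keep much of this structure. The lemmas of Saejung and Yotkaew [14] and of He and Yang [8] move the two cases into a statement about real sequences. See [15] for this approach to bilevel problems and [2, Lemma 3.1] for a recent lemma of the same kind. Another known device avoids the cases by keeping the residual, divided by the stepsize, inside the error term of Xu's lemma. We recall it from work on split fixed point problems but cannot identify its origin. There are also general theorems on the hybrid steepest descent method for quasi-nonexpansive operators; see [3, 17] and [6, Theorem 2.17]. In these approaches, boundedness of the iterates is secured first and convergence is proved afterwards.

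Our proof does without the contraction lemma, the boundedness step, the sequence lemmas and the case distinction. We expand the squared distance at the new iterate $x^{k+1}$ and apply strong monotonicity there. The error caused by evaluating $F$ at a different point is absorbed by the squares that the expansion and the extragradient step already provide. This gives inequality (5) below, whose constants involve no bound on the iterates. At any indices where descent is insufficient, (5) itself yields both boundedness and a vanishing residual. One weak limit and one summation then finish the proof.

The extragradient estimate is due to [4], and we reprove it. Energy inequalities that retain the square of a step occur in Maingé's work [12]. The principle that an iterate is either near the solution or moving towards it is classical for diminishing stepsizes; compare [3, 5, 17]. Our division of the residual by the stepsize is akin to the device recalled above. The contribution here is the arrangement of these ideas around (5), which makes the auxiliary results unnecessary.

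Section 2 recalls the definitions and explains why (1) has a unique solution. Section 3 contains the theorem and its proof. Section 4 recovers the corollaries of [1], and Section 5 works out an example exactly.

## 2 Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. We use the standard facts that bounded sequences in $H$ have weakly convergent subsequences and that closed convex sets are weakly closed.

Let $P_D$ be the metric projection onto a nonempty closed convex set $D$. For $x\in H$ and $y\in D$, expanding $\|x-y-s(v-y)\|^2$ with $s\in[0,1]$ gives the usual characterization

$$y=P_D(x)\iff \langle x-y,v-y\rangle\le 0\quad\forall v\in D. \tag{2}$$

**Definition 1** Let $\beta,L>0$. We call $\phi:H\to H$

- (i) *$\beta$-strongly monotone* if $\langle\phi(u)-\phi(v),u-v\rangle\ge\beta\|u-v\|^2$;
- (ii) *$L$-Lipschitz continuous* if $\|\phi(u)-\phi(v)\|\le L\|u-v\|$;
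- (iii) *monotone* if $\langle\phi(u)-\phi(v),u-v\rangle\ge0$;
- (iv) *pseudomonotone* if $\langle\phi(u),v-u\rangle\ge0$ implies $\langle\phi(v),v-u\rangle\ge0$,

in each case for all $u,v\in H$.

The next fact is classical and is quoted without proof in [1]. We include the standard arguments, which go back to Minty [13] and to Lions and Stampacchia [11]. The proof of Theorem 1 uses it only to know that $x^*$ exists and is unique.

**Lemma 1** *Let $F$ be $\beta$-strongly monotone and $L$-Lipschitz continuous. Let $G$ be continuous and pseudomonotone, with $S:=\mathrm{Sol}(C,G)\ne\emptyset$. Then*

$$S=\{u\in C:\ \langle G(v),v-u\rangle\ge0\ \ \forall v\in C\}, \tag{3}$$

*and (1) has exactly one solution.*

*Proof* Pseudomonotonicity gives the inclusion $\subset$. For the converse, replace $v$ by $u+s(v-u)$, divide by $s$ and let $s\downarrow0$. By (3), $S$ is closed and convex. For $s=\beta/L^2$,

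$$\|u-v-s(F(u)-F(v))\|^2\le(1-\beta^2/L^2)\|u-v\|^2 .$$

Since $P_S$ is nonexpansive, $P_S\circ(I-sF)$ has exactly one fixed point by Banach's theorem. By (2), its fixed points are the solutions of (1). □

## 3 The Algorithm and Its Strong Convergence

The assumptions on the mappings are those of [1].

- (A₁) $F$ is $\beta$-strongly monotone and $L$-Lipschitz continuous.
- (A₂) $G$ is pseudomonotone and $\gamma$-Lipschitz continuous.
- (A₃) If $u^k\rightharpoonup\bar u$ and $v^k\rightharpoonup\bar v$, then $\limsup_{k\to\infty}\langle G(u^k),v-v^k\rangle\le\langle G(\bar u),v-\bar v\rangle$ for every $v\in C$.

---

**Algorithm 1** (Anh [1])

Take $x^0\in H$, $\mu>0$ and parameters satisfying

$$\alpha_k>0,\quad \alpha_k\to0,\quad \sum_{k=0}^\infty\alpha_k=\infty,\qquad 0\le\eta_k\le\bar\eta<1,\qquad 0<a\le\lambda_k\le b<\frac1\gamma .$$

For $k=0,1,2,\dots$, set

$$\begin{aligned}
y^k&=P_C(x^k-\lambda_kG(x^k)),\\
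T_k&=\{\omega\in H:\ \langle x^k-\lambda_kG(x^k)-y^k,\omega-y^k\rangle\le0\},\\
z^k&=P_{T_k}(x^k-\lambda_kG(y^k)),\\
x^{k+1}&=\eta_kx^k+(1-\eta_k)z^k-\alpha_k\mu F(z^k).
\end{aligned}$$

---

*Remark 1* Every choice of parameters allowed in [1] is allowed here. Indeed, [1] requires $0\le\eta_k\le1-\alpha_k<1$ and $\lim\eta_k<1$, which imply $\sup_k\eta_k<1$. The further requirements $\alpha_k<1$ and $\mu<2\beta/L^2$ of [1] are not needed. Such freedom in the stepsizes is familiar from hybrid steepest descent methods [6].

**Theorem 1** *Assume (A₁)–(A₃) and $\mathrm{Sol}(C,G)\neq\emptyset$. Then the iterates $x^k$ of Algorithm 1 converge strongly to the unique solution $x^*$ of (1).*

*Proof* Put $t_k=\mu\alpha_k$ and $w^k=\eta_kx^k+(1-\eta_k)z^k$, so that $w^k-x^{k+1}=t_kF(z^k)$. Define the distance and the residual

$$d_k=\|x^k-x^*\|,\qquad r_k=\|x^k-y^k\|+\|y^k-z^k\|+\|w^k-x^{k+1}\|.$$

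The triangle with vertices $x^k,y^k,z^k$ contains $w^k$ and has diameter at most $\|x^k-y^k\|+\|y^k-z^k\|$. Hence

$$x^k,\ y^k,\ z^k\ \text{ all lie within distance } r_k \text{ of } x^{k+1}. \tag{4}$$

**Step 1** *There is $c>0$ such that, for all large $k$,*

$$d_k^2-d_{k+1}^2\ \ge\ c\,r_k^2+t_k\big(\beta d_{k+1}^2+2\langle F(x^*),x^{k+1}-x^*\rangle\big). \tag{5}$$

In this step we omit the index $k$ from $x^k,y^k,z^k,w^k,\lambda_k$. By (2), $C\subset T_k$, so $x^*\in T_k$. Since $y\in C$, pseudomonotonicity gives $\langle G(y),y-x^*\rangle\ge0$. Therefore

$$\begin{aligned}
\langle x-z,x^*-z\rangle&\le\lambda\langle G(y),x^*-z\rangle\le\lambda\langle G(y),y-z\rangle &&\text{by (2) for } P_{T_k},\\
\langle x-y,z-y\rangle&\le\lambda\langle G(x),z-y\rangle &&\text{because } z\in T_k .
\end{aligned}$$

Add these inequalities, multiply by $2$, and apply $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$ on the left. With $q=\|x-y\|^2+\|y-z\|^2$, the result is

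$$\|z-x^*\|^2-d_k^2+q\ \le\ 2\lambda\langle G(x)-G(y),z-y\rangle\ \le\ b\gamma\,q .$$

Let $\kappa=(1-\bar\eta)(1-b\gamma)\in(0,1)$. Convexity of $\|\cdot\|^2$, followed by expansion at $x^{k+1}$, gives

$$d_k^2-\kappa q\ \ge\ \|w-x^*\|^2=d_{k+1}^2+\|w-x^{k+1}\|^2+2t_k\langle F(z),x^{k+1}-x^*\rangle .$$

As $q+\|w-x^{k+1}\|^2\ge r_k^2/3$, it follows that

$$d_k^2-d_{k+1}^2\ \ge\ \frac\kappa3r_k^2+2t_k\langle F(z),x^{k+1}-x^*\rangle. \tag{6}$$

By (4), (A₁) and the inequality $2Lr_kd_{k+1}\le\beta d_{k+1}^2+L^2r_k^2/\beta$,

$$\begin{aligned}
2\langle F(z),x^{k+1}-x^*\rangle&\ge2\langle F(x^{k+1}),x^{k+1}-x^*\rangle-2Lr_kd_{k+1}\\
&\ge2\langle F(x^*),x^{k+1}-x^*\rangle+\beta d_{k+1}^2-\frac{L^2}{\beta}r_k^2 .
\end{aligned}$$

Insert this in (6). Since $t_k\to0$, we obtain (5) with $c=\kappa/4$.

**Step 2** *For each $\varepsilon>0$ there is $N$ such that*

$$d_{k+1}^2\le\max\{2\varepsilon,\ d_k^2-\beta\varepsilon t_k\}\qquad\forall k\ge N. \tag{7}$$

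Suppose not. Then there is an infinite set $K$ of indices at which (5) holds, $d_{k+1}^2>2\varepsilon$, and $d_k^2-d_{k+1}^2<\beta\varepsilon t_k<\frac\beta2t_kd_{k+1}^2$. Dividing (5) by $t_k$, we get

$$\frac{c\,r_k^2}{t_k}+\frac\beta2d_{k+1}^2\ \le\ 2\langle F(x^*),x^*-x^{k+1}\rangle\qquad\forall k\in K. \tag{8}$$

The right-hand side is at most $2\|F(x^*)\|d_{k+1}$. Thus $d_{k+1}\le4\|F(x^*)\|/\beta$ on $K$. Then (8) also bounds $r_k^2/t_k$ on $K$, so $r_k\to0$ along $K$.

After shrinking $K$, we have $x^{k+1}\rightharpoonup\bar x$ along $K$ for some $\bar x$. By (4), also $x^k\rightharpoonup\bar x$ and $y^k\rightharpoonup\bar x$ along $K$, whence $\bar x\in C$. Every $v\in C$ belongs to $T_k$, so

$$\langle G(x^k),v-y^k\rangle\ \ge\ \frac{\langle x^k-y^k,v-y^k\rangle}{\lambda_k}\ \ge\ -\frac{r_k}{a}\|v-y^k\|\ \longrightarrow\ 0\quad\text{along }K. \tag{9}$$

Now (A₃) gives $\langle G(\bar x),v-\bar x\rangle\ge0$, that is, $\bar x\in\mathrm{Sol}(C,G)$. The left-hand side of (8) exceeds $\beta\varepsilon$. Passing to the limit on the right and using (1), we reach the contradiction

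$$0<\beta\varepsilon\le2\langle F(x^*),x^*-\bar x\rangle\le0 .$$

**Step 3** *The iterates converge strongly to $x^*$.*

Iterating (7) gives

$$d_n^2\le\max\Big\{2\varepsilon,\ d_N^2-\beta\varepsilon\sum_{k=N}^{n-1}t_k\Big\}\qquad\forall n>N .$$

Since $\sum t_k=\infty$, we have $d_n^2\le2\varepsilon$ for all large $n$. As $\varepsilon>0$ was arbitrary, $x^n\to x^*$. □

*Remark 2* As observed in [1, Remark 2], Theorem 1 holds without assuming (A₃) if $H$ is finite dimensional or if $G$ is monotone.

*Proof* In finite dimensions, (A₃) follows from continuity. Suppose that $G$ is monotone. We used (A₃) only to deduce $\bar x\in\mathrm{Sol}(C,G)$ from (9). For $v\in C$,

$$\langle G(v),v-y^k\rangle\ge\langle G(y^k),v-y^k\rangle\ge\langle G(x^k),v-y^k\rangle-\gamma r_k\|v-y^k\| .$$

Taking limits along $K$ and using (9) gives $\langle G(v),v-\bar x\rangle\ge0$. Hence $\bar x\in\mathrm{Sol}(C,G)$ by (3). □

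## 4 Applications

Take $F(x)=x-x^0$, $\mu=1$ and $\eta_k=0$. Then (A₁) holds with $\beta=L=1$, and (2) identifies the solution of (1) as the point of $\mathrm{Sol}(C,G)$ nearest to $x^0$. The last line of Algorithm 1 becomes the Halpern step

$$x^{k+1}=\alpha_kx^0+(1-\alpha_k)z^k. \tag{10}$$

Theorem 1 and Remark 2 therefore give both corollaries of [1]. The second contains [10, Theorem 3.1].

**Corollary 1** *Assume (A₂), (A₃) and $\mathrm{Sol}(C,G)\ne\emptyset$. With $\alpha_k,\lambda_k,y^k,T_k,z^k$ as in Algorithm 1, the iteration (10) converges strongly to $P_{\mathrm{Sol}(C,G)}(x^0)$.*

**Corollary 2** *If $G$ is monotone and $\gamma$-Lipschitz continuous and $\mathrm{Sol}(C,G)\ne\emptyset$, the conclusion of Corollary 1 holds without (A₃).*

## 5 Numerical Illustration

The algorithm is unchanged, so we report no new experiments. One example from [1] can be solved exactly, and it shows why the maximum in (7) is needed.

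*Example 1* ([1, Example 2]) In $\mathbb R^6$, let $e=(2,3,-4,1,2,-1)^T$ and

$$C=\{x:\langle e,x\rangle\ge-12\},\qquad G(x)=(2+\sin\|x\|)\,e,\qquad x^0=(3,-1,4,-3,0,2)^T .$$

The set $\mathrm{Sol}(C,G)$ is the boundary hyperplane of $C$. Since $\langle e,x^0\rangle=-18$ and $\|e\|^2=35$, its point nearest to $x^0$ is $x^*=x^0+\frac6{35}e$.

If $x^k=x^*-se$ with $s\ge0$, then $y^k=x^*$, $T_k=C$ and $z^k=x^*$. By induction, (10) gives

$$x^{k+1}=x^*-\tfrac{6}{35}\alpha_k\,e,\qquad d_{k+1}=\tfrac{6}{\sqrt{35}}\,\alpha_k .$$

For $\alpha_k=1/(k+2)$, the first coordinates of $x^1$ and $x^2$ are $111/35\approx3.17143$ and $113/35\approx3.22857$, in agreement with [1, Table 2].

For the admissible choice $\alpha_k=(2+(-1)^k)/(k+4)$, the distance $d_k$ increases infinitely often. This is the behaviour that requires a second case in [1]. Inequality (7) covers it directly, because it allows any step that ends within distance $\sqrt{2\varepsilon}$ of $x^*$.
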